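\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathrm{t}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\IG}{\mathcal{IG}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{\bf Sharp Rates and Sparsity Thresholds for\\ CART with Independent Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klusowski and Tian showed that a CART tree of depth $K$ learns a bounded additive regression function of total variation $V$ with risk $O(V^2/K)$, plus an estimation term. For a sample of size $N$, this gives consistency when $V=o(\sqrt{\log N})$. We determine exactly how far their theory can be improved when the predictor variables are independent. With $s$ relevant variables, the worst-case risk has order $\min\{1,\,V^{3/2}/K,\,\sqrt{s}\,V^2/K^{3/2}\}$. The consistency threshold for $V$ is therefore $(\log N)^{2/3}$ in high dimensions, for random forests as well as single trees, and $(\log N)^{3/4}$ in fixed dimension. For Lipschitz functions of one uniform variable, the worst-case rate is $(\log N)^{-3/2}$. Under the best possible stopping or pruning rule, the high dimensional threshold becomes $\log N/\sqrt{\log\log N}$, whereas well-chosen partitions tolerate $V=N^{o(1)}$. Finally, for mis-specified models, the remainder $V^2/K$ in their oracle inequality cannot be improved even in one dimension.
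\end{abstract}

\noindent{\it Keywords:} CART; random forests; additive models; lower bounds; end-cut preference

\section{Introduction}

A decision tree built with Classification and Regression Trees (CART) methodology \citep{breiman1984} chooses each split for its immediate benefit. Additive models with independent predictor variables would seem to be an ideal setting for such a rule. There are no interactions to overlook, and no variable can stand in for another. Yet even here, the worst-case accuracy of CART has not been identified.

The most general guarantee is due to \citet{klusowski2024}. For arbitrary predictor variables, they prove that the output $\hat g(T_K)$ of a depth $K$ tree, trained on $N$ observations in $\mathbb{R}^p$ with regression function $g^*$, satisfies
\begin{equation}\label{eq:KT}
\E\|\hat g(T_K)-g^*\|^2\le 2\inf_{g\text{ additive}}\Big\{\|g-g^*\|^2+\frac{\|g\|_{\TV}^2}{K+3}+C_1\frac{2^K\log^2(N)\log(Np)}{N}\Big\}.
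\end{equation}
Here $\|g\|_{\TV}$ adds up the total variations of the components of $g$, and serves as an $\ell_1$ measure of sparsity. The last term confines $K$ to order $\log N$. For bounded additive $g^*$, the result is a rate of $1/\log N$, and consistency whenever $\|g^*\|_{\TV}=o(\sqrt{\log N})$. In their Section 4.5, the authors attribute the slow rate in part to their method of proof. This leaves open how much of the loss belongs to the proof and how much to the algorithm. Informally, our answer is as follows.
\begin{quotation}
\noindent\textit{With independent predictor variables, CART tolerates total variation up to $(\log N)^{2/3}$ when it is grown to logarithmic depth, and up to $\log N/\sqrt{\log\log N}$ when it is stopped in the best possible way. Neither threshold can be raised.}
\end{quotation}
Both statements come from risk bounds that match up to constant factors; see Table~\ref{tab:summary}. They concern the ordinary algorithm run on a finite sample, with no sample splitting and no balance constraint on the splits.

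\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Procedure & Worst-case risk & Consistent if and only if\\
\midrule
Depth $K\asymp\log N$, $s$ bounded & $V^2/(\log N)^{3/2}$ & $V=o((\log N)^{3/4})$\\
Depth $K\asymp\log N$, tree or forest & $V^{3/2}/\log N$ & $V=o((\log N)^{2/3})$\\
Best stopping or pruning rule & $V\sqrt{\log(eV)}/\log N$ & $V=o(\log N/\sqrt{\log\log N})$\\
\bottomrule
\end{tabular}
\caption{Exact orders for additive models with independent predictors, $s$ relevant variables, $\|g^*\|_\infty\le1$ and $\|g^*\|_{\TV}\le V$, where $V\ge1$. Risks are capped at a constant. The last two rows take $s\ge2\log N$. The bound \eqref{eq:KT} gives $V^2/\log N$.}
\label{tab:summary}
\end{table}

\subsection{Prior art}

\paragraph{Upper bounds.} \citet{scornet2015} proved consistency for additive models with uniform predictors in fixed dimension. The inequality \eqref{eq:KT}, which builds on \citet{klusowski2020}, made this quantitative and high dimensional. Polynomial rates are known when some split always removes a fixed fraction of the variance in a node \citep{chi2022,mazumder2023,xu2026stopping}. This \emph{sufficient impurity decrease} condition does not follow from bounded variation. \citet{mazumder2023} note that, for components of bounded variation, only the rate $1/\log N$ is known and that it appears hard to improve. \citet{zhang2025} obtain exponential convergence in the depth for a different splitting criterion and for related martingale approximations.

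\paragraph{Lower bounds.} \citet{tan2022} show that averaging within leaves costs at least $N^{-2/(s+2)}$ on additive models with $s$ relevant variables. Their bound does not depend on how the splits are chosen, so it does not measure the cost of greediness. \citet{cattaneo2022} use the preference of CART for end cuts in pure noise to prove slow convergence, but for pointwise and uniform error. \citet{tan2024} separate greedy from optimal trees by means of interactions among binary variables, and \citet{blanc2020} do so for the size of trees representing Boolean functions. We know of no earlier matching bounds for the integrated risk of CART over the additive classes in \eqref{eq:KT}.

\subsection{Related work}

We borrow several ideas. The inequality that bounds the variance in a node by its best impurity gain is the population form of Lemma 4.1 of \citet{klusowski2024}. The first-order condition for an optimal split is the analogue of a rule of \citet{lloyd1982} for quantizers, and appears in work on split points \citep{buhlmann2002,banerjee2007,klusowski2019}. In change-point detection, it is known that short alternating segments can hide from binary segmentation \citep{fryzlewicz2014}. Distracting a greedy tree with variables of little value is also the principle behind the examples of \citet{blanc2020}. Our concentration lemma is a variant of results in \citet{mazumder2023} and \citet{xu2026stopping}. The new ingredients are two potential functions that limit how long CART can be distracted, and examples that reach these limits.

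\subsection{Organization}

Sections~\ref{sec:framework} and~\ref{sec:cart} set up the model and the algorithm. Section~\ref{sec:main} treats trees of a given depth, Section~\ref{sec:prune} treats general stopping and pruning rules, and Section~\ref{sec:forest} treats random forests. Section~\ref{sec:conclusion} concludes. The proofs are in the supplementary material.

\section{Statistical framework}\label{sec:framework}

The data $\calD$ consist of $N$ independent copies $(\bx_i,y_i)$ of a pair $(\bx,y)\in\mathbb{R}^p\times\mathbb{R}$. We write $g^*(\bx)=\E(y\mid\bx)$, and $\|\cdot\|$ for the $L_2(\mathbb{P}_{\bx})$ norm. As in \citet{klusowski2024}, the noise $\varepsilon=y-g^*(\bx)$ obeys
\begin{equation}\label{eq:noise}
\mathbb{P}(|\varepsilon|\ge u)\le2\exp(-u^2/(2\sigma^2)),\qquad u\ge0.
\end{equation}

\begin{definition}[Model class]
For $1\le s\le p$ and $V\ge1$, the class $\calM(p,s,V)$ consists of the laws of $(\bx,y)$ for which \eqref{eq:noise} holds, the coordinates of $\bx$ are independent, and
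\[
g^*(\bx)=\sum_{j=1}^p g_j(x_j),\qquad \|g^*\|_\infty\le1,\qquad \sum_{j=1}^p\TV(g_j)\le V,
\]
with at most $s$ of the functions $g_j$ non-constant.
\end{definition}

The marginal laws may be continuous, discrete or mixed. Other bounds on $\|g^*\|_\infty$ reduce to this one by rescaling $y$.

Throughout, $\sigma>0$ and $\kappa\in(0,1)$ are fixed. Unless stated otherwise, ``$N$ large'' means that $N$ exceeds a number depending only on $\sigma$ and $\kappa$. The letters $c$ and $C$ denote positive universal constants, and subscripts indicate any further dependence.

\section{CART methodology}\label{sec:cart}

\subsection{Greedy tree construction}

A node $\bt$ is a box containing $N_\bt$ observations, with mean response $\overline y_\bt$. The split $(j,b)$ divides it into the daughters $\bt_L=\{\bx\in\bt:x_j\le b\}$ and $\bt_R=\bt\setminus\bt_L$. It lowers the within-node sample variance by the \emph{impurity gain}
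\[
\IG(j,b,\bt)=\frac{N_{\bt_L}N_{\bt_R}}{N_\bt^2}(\overline y_{\bt_L}-\overline y_{\bt_R})^2,
\]
which we set to zero if a daughter contains no data. CART maximizes $\IG$ over the splits that leave data in both daughters. Our results hold for every way of breaking ties. The output $\hat g(T)$ of a tree $T$ equals $\overline y_\bt$ on each terminal node $\bt$.

\subsection{Stopping and pruning}

The full tree $T_{\max}$ is grown until, in each terminal node, all inputs or all responses coincide. We write $T\preceq T_{\max}$ if $T$ is obtained by declaring some nodes of $T_{\max}$ terminal and deleting their descendants. The depth $K$ tree $T_K$ is one example. Others arise from cost complexity pruning, from a cap on the number of leaves, and from refusing to split nodes with few observations or small gain.

\section{Main results}\label{sec:main}

In this section the depth $K\ge1$ satisfies
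\begin{equation}\label{eq:regime}
2^K\log(Np)\le N^{1-\kappa}.
\end{equation}
This is the range in which the last term of \eqref{eq:KT} is polynomially small. It includes the choice $K=\lfloor(\xi/2)\log_2N\rfloor$, $\log p\asymp N^{1-\xi}$ made by \citet{klusowski2024}.

\subsection{Impurity gain along a path}\label{sec:path}

After a quantile transformation, we may take $\bx$ to be uniform on the unit cube (Supplement~\ref{supp:population}). Let $f$ be a right-continuous function of bounded variation on $(0,1)$, with variation measure $\nu=|df|$. Suppose that the point $b$ cuts an interval $I$ into $I_L$ and $I_R$, on which $f$ has means $\mu_L$ and $\mu_R$. Let $w\le1/2$ be the relative length of the shorter piece. The square root of the population gain is
\[
\Gamma_f(b,I)\coloneqq\sqrt{w(1-w)}\,|\mu_L-\mu_R|.
\]
For a function $F$ of intervals, the expected decrease caused by the cut is
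\[
\Delta F\coloneqq F(I)-\frac{|I_L|}{|I|}F(I_L)-\frac{|I_R|}{|I|}F(I_R).
\]

The proof of \eqref{eq:KT} charges each split against the variance of the node. We also charge it against total variation. To see why this should be possible, suppose that $f$ is continuous and $b$ is exactly optimal. Then $f(b)=(\mu_L+\mu_R)/2$, so each daughter holds variation at least $|\mu_L-\mu_R|/2$ that its sibling does not inherit. This reasoning fails for a cut estimated from data, which may land just beside a jump of $f$. We repair it by discounting variation near the ends of the interval. For $\lambda\in(0,1]$, put $\eta=\lambda/64$ and
\begin{equation}\label{eq:potential}
v(I)\coloneqq\int_I W_I\,d\nu,\qquad W_I(z)\coloneqq\min\bigg\{1,\sqrt{\frac{\mathrm{dist}(z,\partial I)}{\eta|I|}}\bigg\}.
\end{equation}

\begin{lemma}[Greedy splits consume variation]\label{lmm:variation}
Suppose that $\sup f-\inf f\le2$. Every cut satisfies $\Delta(v^{2/3})\ge0$. If
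\[
\Gamma_f^2(b,I)\ge\lambda\quad\text{and}\quad\sup_{b'}\Gamma_f(b',I)\le(1+\lambda/1024)\,\Gamma_f(b,I),
\]
then $\Delta(v^{2/3})\ge\lambda^{1/3}/16$.
\end{lemma}

Thus a component of variation $V$ supports only $O((V^2/\lambda)^{1/3})$ greedy splits of gain at least $\lambda$ along a typical path. Charging against variance gives $O(V^2/\lambda)$.

\subsection{Exact worst-case risk}

Define
\[
\Phi(K,s,V)\coloneqq\min\bigg\{1,\ \frac{V^{3/2}}{K},\ \frac{\sqrt s\,V^2}{K^{3/2}}\bigg\}.
\]

\begin{theorem}[Worst-case risk at depth $K$]\label{thm:depth}
For $N$ large, all $K$ and $p$ satisfying \eqref{eq:regime}, all $1\le s\le p$ and all $V\ge1$,
\[
c\,\Phi(K,s,V)\le\sup_{\calM(p,s,V)}\E_\calD\|\hat g(T_K)-g^*\|^2\le C\,\Phi(K,s,V).
\]
The lower bound is attained with $\bx$ uniform on $[0,1]^p$ and components whose Lipschitz constants sum to at most $3V$. It holds for every noise law satisfying \eqref{eq:noise}, including $\varepsilon=0$.
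\end{theorem}

The extremal model has two parts. The \emph{hidden signal} is a wave supported in the middle of the range of $x_1$. It carries the variance, but no single cut detects much of it. The \emph{decoys} are faint waves that extend to the ends of their ranges, where removing a few periods yields a slightly better gain. Each such cut exposes the next period, and the tree spends its depth peeling them off.

\subsection{Consistency}

\begin{corollary}[Sharp sparsity threshold]\label{cor:threshold}
Let $K_N$ and $p_N$ satisfy \eqref{eq:regime}. The risk of $\hat g(T_{K_N})$ tends to zero uniformly over $\calM(p_N,s_N,V_N)$ if and only if
\[
V_N=o\big(\max\{K_N^{2/3},\ K_N^{3/4}s_N^{-1/4}\}\big).
\]
\end{corollary}

This is immediate from Theorem~\ref{thm:depth}. It should be compared with the sufficient condition $V_N=o(K_N^{1/2})$ in Corollary 4.4 of \citet{klusowski2024}.

For bounded $V$ and $s$, the worst-case risk has order $K^{-3/2}$. Hence the rate $1/\log N$ improves to $(\log N)^{-3/2}$, and no further. In particular, no depth in the range \eqref{eq:regime} gives a polynomial rate over Lipschitz functions of a single uniform variable.

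\subsection{Oracle inequality}

One might hope to put the exponent $3/2$ into \eqref{eq:KT} itself, at least when $p=1$ and at the price of a larger leading constant. This is impossible, because the decoy can be placed in the mis-specification $g^*-g$.

\begin{theorem}[The remainder in \eqref{eq:KT} is sharp]\label{thm:oracle}
Let $p=1$, let $x$ be uniform on $[0,1]$, and fix $L\ge1$. For $N$ large, depending also on $L$, and every $K$ satisfying \eqref{eq:regime}, there are Lipschitz functions $g^*$ and $g$ with $\|g^*\|_\infty\le1$ and $\|g\|_{\TV}=1/2$ such that
\[
\E_\calD\|\hat g(T_K)-g^*\|^2\ge L\|g-g^*\|^2+\frac cL\,\frac{\|g\|^2_{\TV}}{K}.
\]
\end{theorem}

\subsection{Comparison with optimal partitions}\label{sec:optimal}

When $V=1$ and $s\ge2K$, an error of order $1/K$ is unavoidable for any depth $K$ tree, as the average of $2K$ independent signs shows. The thresholds above, in contrast, are caused by greedy splitting.

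To see this, take $\bx$ uniform, and order the components so that their oscillations $\omega_j=\sup g_j-\inf g_j$ decrease. Since $\sum_j\omega_j\le2$, the components after the first $k$ have total variance at most $\sum_{j>k}\omega_j^2/4\le1/(k+1)$. Cut each of the first $k$ axes into at most $2^r$ intervals, inside each of which $g_j$ varies by at most $2^{-r}\TV(g_j)$. This gives a tree of depth at most $kr$, with squared approximation error at most $V^24^{-r}+1/(k+1)$.

With $r=\lceil\log_2(2VK)\rceil$ and $k=\lfloor K/r\rfloor$, the error is $O(\log(2VK)/K)$. So good partitions of depth $K\asymp\log N$ exist whenever $V=N^{o(1)}$. For bounded $s$, the choice $k=s$ leaves out no component, and gives the exponentially small error $V^24^{-\lfloor K/s\rfloor}$.

\section{Beyond depth-limited trees}\label{sec:prune}

End cuts use up depth but little data, which suggests that other stopping rules may do better. Let $T^\circ\preceq T_{\max}$ be the tree in which a node is not split if it has fewer than $N^{1-\kappa/2}$ observations or has depth $\lceil\log^4N\rceil$. This rule requires no knowledge of $V$.

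The scarce resource is now the probability of the node. On average, a split lowers its logarithm by $\Ent(w)\coloneqq w\log\frac1w+(1-w)\log\frac1{1-w}$. A second potential controls this cost. We keep the notation of Section~\ref{sec:path}.

\begin{lemma}[Entropy of splits with large gain]\label{lmm:entropy}
Let $\psi(I)\coloneqq\log\max\{1,\nu(\operatorname{int}I)/\sqrt\lambda\}$. Every cut satisfies $\Delta\psi\ge0$. If $\Gamma_f^2(b,I)\ge\lambda$, then $\Delta\psi\ge\Ent(w)/5$.
\end{lemma}

The lemma leads to a risk bound for $T^\circ$. In the worst case, that bound cannot be beaten even by an oracle who prunes with knowledge of $g^*$. Define
\[
\Psi(N,V)\coloneqq\min\bigg\{1,\ \frac{V\sqrt{\log(eV)}}{\log N}\bigg\}.
\]

\begin{theorem}[Worst-case risk under the best pruning]\label{thm:prune}
Suppose that $p\ge2\log N$ and $\log(Np)\le N^{1-\kappa}$. For $N$ large and all $V\ge1$,
\begin{align*}
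c\,\Psi(N,V)&\le\sup_{\calM(p,p,V)}\E_\calD\min_{T\preceq T_{\max}}\|\hat g(T)-g^*\|^2\\
&\le\sup_{\calM(p,p,V)}\E_\calD\|\hat g(T^\circ)-g^*\|^2\le C_\kappa\Psi(N,V).
\end{align*}
The lower bound uses at most $2\log N$ relevant variables, each uniform on $[0,1]$. It holds for every noise law satisfying \eqref{eq:noise}, and for any choice of constant outputs in the terminal nodes.
\end{theorem}

\begin{corollary}[Sharp sparsity threshold under pruning]
Under the conditions of Theorem~\ref{thm:prune}, some stopping or pruning rule makes CART uniformly consistent over $\calM(p_N,p_N,V_N)$ if and only if $V_N=o(\log N/\sqrt{\log\log N})$.
\end{corollary}

Here the decoys are truncated sums of binary digits. A sum of $\ell$ digits attracts cuts at $\ell$ different scales, but after truncation its range is only of order $\sqrt\ell$. This accounts for the factor $\sqrt{\log(eV)}$.

\section{Random forests}\label{sec:forest}

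We use the version of the forests of \citet{breiman2001} studied in Section 7 of \citet{klusowski2024}. Each tree is grown to depth $K$ on $a_N$ observations drawn without replacement. At each node, the gain is maximized over a fresh, uniformly random set of $m$ candidate variables. If no candidate separates the data in a node, the node passes unsplit to the next level. The forest $\hat g(\boldsymbol\Theta)$ averages any number of such trees.

\begin{theorem}[Worst-case risk of random forests]\label{thm:forest}
Fix $\rho\in(0,1]$ and let $m\ge\rho p$. Suppose that $a_N$ is large and that \eqref{eq:regime} holds with $a_N$ in place of $N$. Then
\[
\sup_{\calM(p,s,V)}\E_{\boldsymbol\Theta,\calD}\|\hat g(\boldsymbol\Theta)-g^*\|^2\le C_\rho\,\Phi(K,s,V).
\]
If also $s\ge K^{1/3}$ and $K\ge C_\rho$, then this supremum is at least $c\,\Phi(K,s,V)$.
\end{theorem}

For the default choice $m=\lfloor p/3\rfloor$, the high dimensional consistency threshold is therefore $K^{2/3}$. Averaging does not raise it, however many trees are used.

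\section{Conclusion}\label{sec:conclusion}

For independent predictors, the guarantees of \citet{klusowski2024} can be improved by powers of $\log N$, and we have found the exact powers. The remaining gap to optimal partitions belongs to the splitting rule. The stopping rule matters too: stopping by node size tolerates strictly more variation than stopping at any depth in the range \eqref{eq:regime}.

Our lower bounds apply to any larger model class, including the one with dependent predictors. Our upper bounds use independence. The extremal models vary with $N$, as in the consistency statements that they test. We have not treated classification with C4.5.

\appendix
\numberwithin{equation}{section}
\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Preliminaries}

\subsection{Population gains}\label{supp:population}

For an interval $I$, let $G(b)=\int_{I_L}(f-\mu_I)$, where $\mu_I$ is the mean of $f$ on $I$. Then
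\begin{equation}\label{eq:G}
\Gamma_f(b,I)=\frac{|G(b)|}{\sqrt{|I_L||I_R|}}\ge\frac{2|G(b)|}{|I|}.
\end{equation}
In particular, $\Gamma_f(b,I)$ is a seminorm in $f$. It is continuous in $b$ if we give it the value zero at the ends of $I$.

Write $x_j=Q_j(u_j)$, where the $u_j$ are independent and uniform, and $Q_j$ is the quantile function of the distribution function $F_j$ of $x_j$. The split $x_j\le b$ becomes $u_j\le F_j(b)$. Replacing $g_j$ by the right-continuous version of $g_j\circ Q_j$ changes no integrals, and increases neither its variation nor its oscillation.

In the new coordinates, only cuts in the range of $F_j$ are available. This does not lower the supremum of the population gain. Indeed, $g_j\circ Q_j$ is constant on each gap in that range. There $|G|$ is convex and $\sqrt{|I_L||I_R|}$ is concave, so their ratio is largest at an end of the gap. From now on we work with uniform $\bx$, and take suprema over all cuts.

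For a box $\bt=\prod_jI_j$, let $|\bt|$ be its volume, and let $\mu_\bt$ and $\Var(\bt)$ be the mean and variance of $g^*$ on it. By additivity and independence, $\Var(\bt)=\sum_j\Var_{I_j}(g_j)$, and the split $(j,b)$ has population gain $\Gamma^2(j,b,\bt)$, where $\Gamma(j,b,\bt)=\Gamma_{g_j}(b,I_j)$. Put $\Gamma(\bt)=\sup_{j,b}\Gamma(j,b,\bt)\le1$. Let $V_j=\TV(g_j)$ and $\omega_j=\sup g_j-\inf g_j$, so that
\[
\sum_jV_j\le V,\qquad\sum_j\omega_j\le2.
\]
Integration by parts gives $\Var_I(f)=-|I|^{-1}\int_IG\,df$. Applying \eqref{eq:G} and summing over the coordinates, we obtain
\begin{equation}\label{eq:vargain}
\Var(\bt)\le V\,\Gamma(\bt)/2.
\end{equation}

By \emph{the path} we mean the sequence of nodes containing an independent uniform test point. Given the data and the path so far, this point is uniform in the current node. Telescoping therefore gives the following fact.

\begin{lemma}\label{lmm:telescope}
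Let $F\ge0$ satisfy $\Delta F\ge0$ for every cut. Given that the path reaches a node with $j$th side $I$, the expected sum of $\Delta F$ over its subsequent splits along $x_j$ is at most $F(I)$.
\end{lemma}

\subsection{Empirical gains}

\begin{lemma}\label{lmm:concentration}
Let $N\ge3$ and $D\ge1$. Put $U=1+4\sigma\sqrt{\log N}$ and $\tau=CU\sqrt{D\log(Np)/N}$, for a sufficiently large $C$. There is an event $\calE$ of probability at least $1-N^{-3}$ on which the following holds. For every box $\bt$ that restricts at most $D$ coordinates and contains data, and for every split $(j,b)$, each of
\[
\big|\sqrt{N_\bt/N}-\sqrt{|\bt|}\big|,\qquad\sqrt{|\bt|}\,|\overline y_\bt-\mu_\bt|,\qquad\big|\sqrt{(N_\bt/N)\IG(j,b,\bt)}-\sqrt{|\bt|}\,\Gamma(j,b,\bt)\big|
\]
is at most $\tau$.
\end{lemma}

\begin{proof}
Let $\delta=D\log(Np)/N$ and $\tilde y=y\mathbf 1(|y|\le U)$. By \eqref{eq:noise}, $\mathbb P(|y|>U)\le2N^{-8}$, and hence $\E|y-\tilde y|\le CU/N$.

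Consider the boxes that restrict at most $D+1$ coordinates. At most $(p(N+1)^2)^{D+1}$ of them have all endpoints in $N^{-1}\mathbb Z$. Every other one lies between two such boxes, possibly empty, whose volumes differ by at most $C\delta$. Apply Bernstein's inequality and a union bound on this grid to $\mathbf 1(\bx\in\bt)$ and $(\tilde y+U)\mathbf 1(\bx\in\bt)$. Both variables are monotone in $\bt$, so the bounds extend to all the boxes. Thus, with probability at least $1-N^{-3}$, we have $\max_i|y_i|\le U$ and
\begin{equation}\label{eq:bernstein}
\Big|\frac{N_\bt}N-|\bt|\Big|\le C(\sqrt{|\bt|\delta}+\delta),\qquad
\Big|\frac{N_\bt}N\overline y_\bt-|\bt|\mu_\bt\Big|\le CU(\sqrt{|\bt|\delta}+\delta),
\end{equation}
where $\overline y_\bt=0$ if $N_\bt=0$.

Write $a_\bt=\sqrt{|\bt|}$ and $\hat a_\bt=\sqrt{N_\bt/N}$. The first inequality gives $|\hat a_\bt-a_\bt|\le C\sqrt\delta$. Next, $a_\bt|\overline y_\bt-\mu_\bt|\le CU\sqrt\delta$. This is trivial if $|\bt|\le\delta$. Otherwise it follows from \eqref{eq:bernstein} and the identity
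\[
a_\bt^2(\overline y_\bt-\mu_\bt)=\overline y_\bt(a_\bt^2-\hat a_\bt^2)+(\hat a_\bt^2\overline y_\bt-a_\bt^2\mu_\bt).
\]
Together these bounds give $|\hat a_\bt\overline y_\bt-a_\bt\mu_\bt|\le CU\sqrt\delta$.

For a split of $\bt$, form the vectors $a=(a_{\bt_L},a_{\bt_R})$ and $\alpha=(a_{\bt_L}\mu_{\bt_L},a_{\bt_R}\mu_{\bt_R})$. Then $\sqrt{|\bt|}\,\Gamma(j,b,\bt)=|\det(\alpha,a/|a|)|$, and the same formula with the empirical vectors $\hat\alpha,\hat a$ gives $\sqrt{(N_\bt/N)\IG(j,b,\bt)}$. Since $|\alpha|\le|a|$, the two differ by at most
\[
|\hat\alpha-\alpha|+|a|\,\Big|\frac{\hat a}{|\hat a|}-\frac a{|a|}\Big|\le|\hat\alpha-\alpha|+2|\hat a-a|\le CU\sqrt\delta.\qedhere
\]
\end{proof}

On $\calE$, the split $(\hat\jmath,\hat b)$ that CART selects in such a box satisfies
\begin{equation}\label{eq:greedy}
\Gamma(\hat\jmath,\hat b,\bt)\ge\Gamma(\bt)-2\tau/\sqrt{|\bt|}.
\end{equation}
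Moreover, if the right side is positive, then some empirical gain is positive, so $\bt$ is not terminal in $T_{\max}$.

We also use the decomposition
\begin{equation}\label{eq:decomp}
\|\hat g(T)-g^*\|^2=\sum_{\bt\in T}|\bt|\Var(\bt)+\sum_{\bt\in T}|\bt|(\overline y_\bt-\mu_\bt)^2,
\end{equation}
where the sums run over terminal nodes. The first sum is the \emph{approximation error}, and it can only decrease when the partition is refined. If $T$ has depth at most $D$, each term of the second sum is at most $\tau^2$ on $\calE$. Finally, $\E(1+\max_i|y_i|)^4\le C_\sigma N$. By the Cauchy--Schwarz inequality, the complement of $\calE$ contributes at most $C_\sigma/N$ to the risk.

\section{Main results}

\subsection{Impurity gain along a path}

\begin{proof}[Proof of Lemma~\ref{lmm:variation}]
Rescale, reflect and subtract a constant, so that $I=(0,1)$, the cut is at $w\le1/2$, and $\int_If=0$. Then $|f|\le2$. Let $\overline W$ equal $wW_{I_L}$ on $I_L$ and $(1-w)W_{I_R}$ on $I_R$. Write $v=v(I)$ and
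\[
d\coloneqq\Delta v=\int_I(W_I-\overline W)\,d\nu.
\]
A point is no farther from the boundary of its daughter than from that of $I$. Hence $W_{I_L}\le W_I/\sqrt w$ and $W_{I_R}\le W_I/\sqrt{1-w}$. It follows that $\overline W\le\sqrt{1-w}\,W_I$, and so
\begin{equation}\label{eq:d1}
d\ge wv/2.
\end{equation}
If $v=0$, then $\Delta(v^{2/3})=0$. Otherwise, concavity gives
\begin{equation}\label{eq:concave}
\Delta(v^{2/3})\ge v^{2/3}-(v-d)^{2/3}\ge\tfrac23\,d\,v^{-1/3}\ge0.
\end{equation}

Now assume the two hypotheses. Changing the sign of $f$ if necessary, let $\mu=\mu_L\in(0,2]$. Then
\begin{equation}\label{eq:wmu}
\lambda\le\Gamma_f^2(w,I)=\frac{w\mu^2}{1-w}\le2w\mu^2.
\end{equation}
Hence $w\mu\ge\lambda/4=16\eta$ and $w\ge8\eta$. Since $\int_\eta^wf\ge w\mu-2\eta\ge\frac78w\mu$, some point of $[\eta,w]$ has $f\ge\frac78\mu$.

Let $\theta=\eta/4$. We claim that some point of $[w,w+\theta]$ has $f<\frac34\mu$. If not, moving the cut to $w+\theta$ multiplies $G$ by at least $1+\frac{3\theta}{4w}$. It multiplies $\sqrt{|I_L||I_R|}$ by at most $1+\frac\theta{2w}$. As $\theta/w\ge2\theta$, it multiplies $\Gamma_f$ by at least
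\[
\frac{1+3\theta/2}{1+\theta}>1+\frac\theta4=1+\frac\lambda{1024},
\]
contrary to hypothesis.

We conclude that $\nu([\eta,w+\theta])\ge\mu/8$. On this interval $W_I=1$. Also $\overline W\le w\le1/2$ to the left of the cut, and $\overline W\le\sqrt{\theta/\eta}=1/2$ to the right. Thus $v\ge d\ge\mu/16$. Combining this with \eqref{eq:d1} and \eqref{eq:wmu},
\[
d^3\ge\frac{wv}2\cdot\frac{\mu^2}{256}\ge\frac{v\lambda}{1024}.
\]
Substitution into \eqref{eq:concave} finishes the proof, because $\frac23\cdot1024^{-1/3}>\frac1{16}$.
\end{proof}

\subsection{Upper bound at depth $K$}\label{supp:upper}

For the rest of this section, take $D=K$ in Lemma~\ref{lmm:concentration}. By \eqref{eq:regime}, $K\le\log_2N$ and $2^K\tau^2\le N^{-3\kappa/4}$ for $N$ large. Call a node \emph{heavy} if $|\bt|\ge2^{-K}N^{-\kappa/4}$, and \emph{light} otherwise. The path meets a light node of $T_K$ with probability at most $N^{-\kappa/4}$. At a heavy node, the error term in \eqref{eq:greedy} is at most $\epsilon_N\coloneqq2N^{-\kappa/4}$. Put
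\[
\lambda_*\coloneqq\min\{V/K^2,\ sV^2/K^3\}\ge K^{-3},\qquad\text{so that}\qquad\Phi=\min\{1,V\sqrt{\lambda_*}\}\ge K^{-3/2}.
\]

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:depth}]
Fix data in $\calE$. For $\lambda\ge K^{-3}$, call a node \emph{$\lambda$-active} if it is heavy and $\Gamma(\bt)\ge2\sqrt\lambda$. No such node exists if $\lambda>1$. For $N$ large, $\epsilon_N\le\lambda^{3/2}/1024$. By \eqref{eq:greedy}, every $\lambda$-active node of depth less than $K$ is split, and its split satisfies both hypotheses of Lemma~\ref{lmm:variation}.

Apply Lemma~\ref{lmm:telescope} to $g_j$ twice. First take $F=v^{2/3}\le V_j^{2/3}$. Then take $F(I)=\Var_I(g_j)\le\omega_j^2/4$, for which $\Delta F$ is the population gain. Starting from any node, the expected number of splits along $x_j$ at $\lambda$-active nodes of the path is at most
\[
\min\bigg\{16\Big(\frac{V_j^2}\lambda\Big)^{1/3},\ \frac{\omega_j^2}{4\lambda}\bigg\}\le8\sqrt{\frac{V_j\omega_j}{2\lambda}}.
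\]
Here we used $\min\{a,b\}\le a^{3/4}b^{1/4}$. Sum over $j$, using H\"older's inequality on the first entry of the minimum and the Cauchy--Schwarz inequality on the right side. The expected number of all splits at $\lambda$-active nodes is at most
\begin{equation}\label{eq:count}
16\min\big\{(sV^2/\lambda)^{1/3},\ (V/\lambda)^{1/2}\big\}\le16K(\lambda_*/\lambda)^{1/3}\qquad\text{for }\lambda\ge\lambda_*.
\end{equation}

We now follow the path in phases $i=1,\dots,R$, where $R=\lfloor\log_2K\rfloor$. Let $K_i=\lfloor K/2^i\rfloor\ge K/2^{i+1}$ and $\lambda_i=8^{i+8}\lambda_*$. In phase $i$, we halt for good at the first node that is not $\lambda_i$-active. If $K_i$ splits are made first, the phase is complete and the next one begins. We also halt when phase $R$ is complete. Since $\sum_iK_i<K$, the halting nodes form a partition that $T_K$ refines.

By \eqref{eq:count} and Markov's inequality, each phase is completed with conditional probability at most $1/8$. If we halt at a heavy node during phase $i$, its variance is at most $V\sqrt{\lambda_i}$ by \eqref{eq:vargain}. Every node has variance at most $1$. The approximation error of $T_K$ is therefore at most
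\[
N^{-\kappa/4}+\sum_{i=1}^R8^{1-i}V\sqrt{\lambda_i}+8^{-R}\le N^{-\kappa/4}+CV\sqrt{\lambda_*}+8K^{-3},
\]
and it is also at most $1$. The second sum in \eqref{eq:decomp} and the complement of $\calE$ add at most $N^{-3\kappa/4}+C_\sigma/N$. Since $\Phi\ge K^{-3/2}\ge(\log_2N)^{-3/2}$, the total is at most $C\Phi$.
\end{proof}

\subsection{Lower bound at depth $K$}\label{supp:lower}

For an even integer $n$, define the hidden signal
\[
H_n(z)\coloneqq\sin(2\pi nz)\,\mathbf 1(1/4\le z\le3/4).
\]
It is Lipschitz, with $\int H_n=0$, $\int H_n^2=1/4$ and $\TV(H_n)=2n$.

\begin{lemma}\label{lmm:waves}
\begin{enumerate}
\item[(i)] If $I\supset(1/8,7/8)$, then $\Gamma_{H_n}(b,I)\le2/n$ for all $b$.
\item[(ii)] Let $f(z)=\sin(2\pi Mz)$ and $4/M\le|I|\le1$. Then $\sup_b\Gamma_f(b,I)\ge(160M)^{-1/2}$. Any cut that attains half of this supremum lies within $320/M$ of an end of $I$.
\end{enumerate}
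\end{lemma}

\begin{proof}
We use \eqref{eq:G}. In (i), $G$ vanishes outside $[1/4,3/4]$. Inside, $|G|\le1/(\pi n)$ and $|I_L||I_R|\ge5/64$.

In (ii), the integral of $f$ over any interval is at most $1/(\pi M)$ in absolute value. A cut at distance $u\le|I|/2$ from an end therefore has $|G|\le3/(2\pi M)\le1/(2M)$, and
\[
\Gamma_f^2\le\frac1{2M^2u|I|}.
\]
On the other hand, for some $u\le1/M$, the integral of $f$ over the initial segment of length $u$ is at least $1/(2\pi M)$ in absolute value. Centering changes it by at most $u/(\pi M|I|)\le1/(4\pi M)$. So this cut has
\[
\Gamma_f^2\ge\frac1{16\pi^2M|I|}\ge\frac1{160M|I|}.
\]
Comparing the two displays proves the last claim.
\end{proof}

Let the set $J$ of decoys be either $\{1\}$ or $\{2,\dots,q+1\}$, and write $q=|J|$ in both cases. With $\bx$ uniform, consider
\begin{equation}\label{eq:model}
g^*(\bx)=AH_n(x_1)+h\sum_{j\in J}\sin(2\pi Mx_j),\qquad\gamma\coloneqq\frac h{\sqrt{160M}},
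\end{equation}
where $A,h>0$ and the integers $n,M$ are even.

\begin{lemma}[Peeling]\label{lmm:peel}
Suppose that $\|g^*\|_\infty\le1$, $q\le K$, $qM\ge10240K$, $A/n\le\gamma/16$ and $\epsilon_N\le\gamma/4$. Then, for $N$ large, $\E_\calD\|\hat g(T_K)-g^*\|^2\ge A^2/10$.
\end{lemma}

\begin{proof}
Call a decoy $j$ \emph{central} for $\bx$ if $x_j\in(1/8,7/8)$, and \emph{live} at a node if the side $I_j$ contains $(1/8,7/8)$. Let $\Omega$ be the set of points with at least $q/2$ central decoys. By Markov's inequality, $|\Omega|\ge1/2$. Fix data in $\calE$.

Consider a heavy node that has a live decoy and has $I_1\supset(1/8,7/8)$. Let $\Gamma'$ denote $\Gamma$ computed from the second term of \eqref{eq:model} alone. By Lemma~\ref{lmm:waves}, $\sup\Gamma'\ge\gamma$, and $|\Gamma-\Gamma'|\le2A/n\le\gamma/8$ for every split. By \eqref{eq:greedy}, the node is split in $T_{\max}$, and the selected split has
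\[
\Gamma'\ge\sup\Gamma'-\gamma/4-\epsilon_N\ge\tfrac12\sup\Gamma'>0.
\]
So the split is along a decoy. If that decoy is live, the cut lies within $320/M$ of an end of its side.

Now follow a point $\bx\in\Omega$ whose path in $T_K$ is heavy, and argue by induction on the depth. Suppose that the preceding paragraph applied at all earlier nodes. A split along a live central decoy cuts off at most $320/M$ at one end. As long as these pieces total at most $1/8$, they miss $(1/8,7/8)$, and $\bx$ stays in the long piece. A central decoy thus remains live until it has been split more than $M/2560$ times. In $K$ steps this happens to fewer than $2560K/M\le q/4$ decoys, so more than $q/4$ central decoys are still live. Also $I_1\supset(1/8,7/8)$, because $x_1$ is either the only decoy or has never been split. This completes the induction.

The terminal node $\bt$ containing $\bx$ therefore satisfies
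\[
\Var(\bt)\ge\min_{\beta}\int_{1/4}^{3/4}(g_1-\beta)^2\ge A^2/4.
\]
When $J=\{1\}$, we have used that the two waves have mean zero on $[1/4,3/4]$ and are there either orthogonal or positively proportional. By \eqref{eq:decomp}, the risk is at least $(1-N^{-3})(1/2-N^{-\kappa/4})A^2/4\ge A^2/10$.
\end{proof}

Given $V\ge1$ and $\gamma>0$, we tune the hidden signal by taking
\begin{equation}\label{eq:tune}
n=\text{the least even integer}\ \ge\max\{V,\,2\sqrt{V/\gamma}\},\qquad A=\frac V{4n}.
\end{equation}
As $n$ is at most three times the maximum in \eqref{eq:tune}, we have
\begin{equation}\label{eq:tuned}
A\le\frac14,\qquad\TV(AH_n)=\frac V2,\qquad\frac An\le\frac\gamma{16},\qquad A^2\ge\frac{\min\{1,V\gamma\}}{576}.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:depth}]
The classes increase with $V$, and $\Phi(K,s,K)=1$, so we may assume that $V\le K$. If $s=1$, take $J=\{1\}$. Otherwise take $J=\{2,\dots,q+1\}$ with $q=\min\{s-1,\lfloor K/V\rfloor\}$. In both cases
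\[
\tfrac12\min\{s,K/V\}\le q\le K/V.
\]
Set $M=2\lceil5120K/q\rceil$ and $h=V/(8qM)$. The decoys have total variation $4Mqh=V/2$, and their sum is bounded by $qh\le1/2$. Moreover,
\[
\gamma^2=\frac{V^2}{10240\,q^2M^3}\ge c\,\frac{qV^2}{K^3}\ge\frac c2\lambda_*.
\]
In particular $\epsilon_N\le\gamma/4$ for $N$ large. Choose $n$ and $A$ by \eqref{eq:tune}. Then \eqref{eq:model} belongs to $\calM(p,s,V)$, and its Lipschitz constants sum to at most $2\pi(nA+qMh)\le3V$. By Lemma~\ref{lmm:peel} and \eqref{eq:tuned}, its risk is at least $c\Phi$.
\end{proof}

\subsection{Oracle inequality}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
In \eqref{eq:model}, take $J=\{1\}$, $M=10240K$ and $h=c_0/(L\sqrt K)$, where $c_0=10^{-7}$. Then $\gamma=c_0/(1280LK)$. Choose $n$ and $A$ by \eqref{eq:tune} with $V=1$, and let $g=AH_n$. We have $\|g\|_{\TV}=1/2$ and
\[
L\|g-g^*\|^2=\frac{Lh^2}2=\frac{c_0^2}{2LK}.
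\]
By Lemma~\ref{lmm:peel} and \eqref{eq:tuned}, the risk is at least $\gamma/5760\ge c_0^2/(LK)$.
\end{proof}

\section{Beyond depth-limited trees}

\subsection{Entropy of splits}

\begin{proof}[Proof of Lemma~\ref{lmm:entropy}]
The first claim holds because $\psi$ is monotone under inclusion. For the second, let $I_L$ be the shorter piece, and let $\nu_0,\nu_L,\nu_R$ be the measures of the interiors of $I,I_L,I_R$. Since $|\mu_L-\mu_R|\le\nu_0$, the hypothesis gives $\sqrt\lambda/\nu_0\le\min\{\sqrt w,1/2\}$. We have
\[
\Delta\psi=w\log\frac{\nu_0}{\max\{\nu_L,\sqrt\lambda\}}+(1-w)\log\frac{\nu_0}{\max\{\nu_R,\sqrt\lambda\}},
\]
and both terms are non-negative.

If $\nu_L\le\sqrt w\,\nu_0$, the first term is at least $\frac12w\log\frac1w$. Otherwise,
\[
\max\{\nu_R,\sqrt\lambda\}/\nu_0\le\max\{1-\sqrt w,\,1/2\}\le1-\sqrt{w/2}.
\]
The second term is then at least $\frac12\sqrt{w/2}\ge\frac25w\log\frac1w$, because $\sqrt w\log\frac1w\le2/e$. Finally, $\Ent(w)\le2w\log\frac1w$ for $w\le1/2$.
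\end{proof}

\subsection{Upper bound for the node size rule}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:prune}]
Take $D=\lceil\log^4N\rceil$ in Lemma~\ref{lmm:concentration}, so that $\tau^2\le N^{-3\kappa/4}$ for $N$ large. At most $N^{\kappa/2}$ nodes are split at each level, so $T^\circ$ has at most $1+DN^{\kappa/2}$ terminal nodes. Thus the second sum in \eqref{eq:decomp} is at most $2DN^{-\kappa/4}$ on $\calE$. Since $\Psi\ge1/\log N$, it remains to bound the approximation error for fixed data in $\calE$.

Call $\log(1/|\bt|)$ the \emph{clock} at the node $\bt$. A split advances it by $\Ent(w)\le1$ in expectation. Apply Lemma~\ref{lmm:telescope} with the variance and with $\psi$. Starting from any node, the expected advance due to splits along $x_j$ of population gain at least $\lambda$ is at most
\[
\min\bigg\{\frac{\omega_j^2}{4\lambda},\ 5\log_+\frac{V_j}{\sqrt\lambda}\bigg\}
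\le\min\bigg\{\frac{\omega_j^2}{4\lambda},\ 5\log V\bigg\}+\frac{5V_j}{V\sqrt\lambda}
\le\frac{\omega_j}2\sqrt{\frac{5\log V}\lambda}+\frac{5V_j}{V\sqrt\lambda}.
\]
We used $\log_+z\le\log V+z/V$. Summing over $j$, the expected advance due to all splits of gain at least $\lambda$ is at most
\begin{equation}\label{eq:clock}
(\sqrt{5\log V}+5)/\sqrt\lambda\le6\sqrt{\log(eV)/\lambda}.
\end{equation}

Let $\Lambda=(\kappa/8)\log N$ and $R=\lceil\log\log N\rceil$. For $i=1,\dots,R$, define $\lambda_i$ by
\[
\sqrt{\lambda_i}=48\cdot2^i\sqrt{\log(eV)}/\Lambda\ge1/\log N.
\]
Follow the path in phases. In phase $i$, halt for good at the first node with $\Gamma(\bt)<2\sqrt{\lambda_i}$. The phase is complete once it has advanced the clock by at least $\Lambda/2^i$. Halt also when phase $R$ is complete.

We check by induction that every node visited has $|\bt|\ge N^{-\kappa/4}$ and depth less than $D$. By Lemma~\ref{lmm:concentration}, such a node holds at least $N^{1-\kappa/2}$ observations. If we do not halt there during phase $i$, then \eqref{eq:greedy} shows that $T^\circ$ splits it with population gain at least $\lambda_i$. Since $|\mu_L-\mu_R|\le2$, this split has $w\ge1/(4\log^2N)$. It therefore advances the clock by an amount between $1/(4\log^2N)$ and $\log(4\log^2N)$. Consequently the clock at the next node is at most
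\[
\Lambda+R\log(4\log^2N)\le(\kappa/4)\log N,
\]
and its depth is at most $\log^3N<D$. This completes the induction.

By \eqref{eq:clock} and Markov's inequality, each phase is completed with conditional probability at most $1/8$. By \eqref{eq:vargain}, the approximation error is at most
\[
\sum_{i=1}^R8^{1-i}V\sqrt{\lambda_i}+8^{-R}\le C_\kappa\frac{V\sqrt{\log(eV)}}{\log N}.
\]
It is also at most $1$.
\end{proof}

\subsection{Lower bound for every pruning}

Let $S(z)$ be the sum of the first $\ell$ binary digits of $z\in(0,1)$, minus $\ell/2$. Let $\phi=\max\{-8\sqrt\ell,\min\{S,8\sqrt\ell\}\}$. Then $\TV(\phi)\le\TV(S)\le2^{\ell+1}$.

\begin{lemma}\label{lmm:digits}
There is a set of \emph{regular} points in $(0,1)$, of measure at least $3/4$, with the following property. Every interval $I$ that contains a regular point and has $|I|\ge2^{3-\ell}$ satisfies $\sup_b\Gamma_\phi(b,I)\ge1/32$.
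\end{lemma}

\begin{proof}
By Chebyshev's inequality, $Z=\{|S|>8\sqrt\ell\}$ has measure at most $1/256$. Call $z$ regular if $|I\cap Z|\le|I|/16$ for every interval $I$ containing $z$. By the Hardy--Littlewood maximal inequality, the other points have measure at most $3\cdot16|Z|<1/4$.

An interval $I$ as in the statement contains a dyadic interval $Q$ with $|Q|\ge|I|/4\ge2^{1-\ell}$. Let $b_0<b_1<b_2$ be the left end, midpoint and right end of $Q$. For $z$ in the left half of $Q$, we have $S(z+|Q|/2)=S(z)+1$. Hence $\phi(z+|Q|/2)-\phi(z)$ is non-negative, and it equals $1$ unless one of the two points lies in $Z$. It follows that
\[
G(b_2)-2G(b_1)+G(b_0)=\int_{b_1}^{b_2}\phi-\int_{b_0}^{b_1}\phi\ge\frac{|Q|}2-|I\cap Z|\ge\frac{|I|}{16}.
\]
So $\max|G|\ge|I|/64$, and \eqref{eq:G} gives the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:prune}]
Since $\Psi(N,\log N)=1$, we may assume that $V\le\log N$. By making surplus variables constant, we may also assume that $p\le N$. Let $\bx$ be uniform, and set
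\[
\ell=\lceil\log_2V\rceil+6,\qquad q=\Big\lceil\frac{4\log_2N}\ell\Big\rceil,\qquad h=\frac1{512\,q\sqrt\ell},\qquad\gamma=\frac h{32}\asymp\frac{\sqrt{\log(eV)}}{\log N}.
\]
Choose $n$ and $A$ by \eqref{eq:tune}, and let
\[
g^*(\bx)=\frac A{14}\sum_{j=1}^{14}H_n(x_j)+h\sum_{j=15}^{q+14}\phi(x_j).
\]
The variables in the second sum are the decoys. That sum is bounded by $1/64$ and has total variation at most $256qhV\le V/2$. Also $q+14\le2\log N$ for $N$ large. So the model belongs to $\calM(p,p,V)$. By \eqref{eq:tune} and \eqref{eq:tuned},
\begin{equation}\label{eq:An}
A^2\ge c\Psi,\qquad n^2\ge4V/\gamma\ge c\log N.
\end{equation}

Take $D=q$ in Lemma~\ref{lmm:concentration}, so that $\tau^2\le C_\sigma\log^3(N)/N$, and fix data in $\calE$. Now call a node heavy if $|\bt|\ge\log^6(N)/N$, and light otherwise. At a heavy node that restricts only decoys, the error term in \eqref{eq:greedy} is at most $C_\sigma(\log N)^{-3/2}\le\gamma/2$.

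Let $\Omega$ be the set of points whose first $14$ coordinates lie in $[3/8,5/8]$ and at least half of whose decoy coordinates are regular. Then $|\Omega|\ge4^{-14}/2$. Suppose that a heavy node $\bt$ restricts only decoys and contains a point $\bx\in\Omega$. Some regular decoy coordinate of $\bx$ has a side of length at least $2^{3-\ell}$, since otherwise $|\bt|\le2^{-\ell q/4}\le1/N$. By Lemma~\ref{lmm:digits}, $\Gamma(\bt)\ge\gamma$. Hence $\bt$ is split in $T_{\max}$, and its split has $\Gamma\ge\gamma/2$. By Lemma~\ref{lmm:waves}(i), every split along a variable other than a decoy has $\Gamma\le\gamma/8$. So the split is along a decoy. By induction, the path of $\bx$ in $T_{\max}$ reaches a light node $\bt_0(\bx)$ that restricts only decoys.

Let $T\preceq T_{\max}$, and let $\bt$ be a terminal node of $T$ containing some $\bx\in\Omega$. There are two cases.

\emph{Case 1: the first $14$ sides of $\bt$ are all shorter than $8/n$.} Then $\bt\subset\bt_0(\bx)$, and so $|\bt|\le(8/n)^{14}\log^6(N)/N$. There are at most $N$ terminal nodes. By \eqref{eq:An}, those of this kind have total volume at most $C/\log N$.

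\emph{Case 2: one of those sides, $I$, has length at least $8/n$.} Since $I$ meets $[3/8,5/8]$, we have $|I\cap[1/4,3/4]|\ge|I|/8\ge1/n$. Thus $I$ contains whole periods of $H_n$ of total length at least $|I|/16$. It follows that $\Var_I(H_n)\ge1/32$, and $\Var(\bt)\ge(A/14)^2/32$.

For $N$ large, the nodes in Case 2 have total volume at least $|\Omega|/2$. On $\calE$, every $T\preceq T_{\max}$ therefore has approximation error at least a constant multiple of $A^2$. In view of \eqref{eq:An}, this proves the lower bound, whatever constants are used as outputs.
\end{proof}

\section{Random forests}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
The subsample of each tree is an i.i.d.\ sample of size $a_N$. We use the notation of Supplement~\ref{supp:upper}, with $a_N$ in place of $N$. Inequality \eqref{eq:greedy} holds with $\Gamma(\bt)$ replaced by the supremum over the candidate variables.

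\emph{Upper bound.} By convexity, it suffices to treat one tree. Fix its data in $\calE$, and reveal the candidate sets as the path descends. At a $\lambda$-active node, a variable attaining $\Gamma(\bt)$ is a candidate with conditional probability at least $\rho$. When it is, the selected split satisfies both hypotheses of Lemma~\ref{lmm:variation}. When it is not, neither potential increases in expectation. So the expected number of levels spent at $\lambda$-active nodes is at most $1/\rho$ times the bound \eqref{eq:count}. The argument by phases now applies with each $\lambda_i$ multiplied by $\rho^{-3}$.

\emph{Lower bound.} As $s\ge K^{1/3}$, we have $\Phi(K,s,K^{2/3})=1$, so we may assume that $V\le K^{2/3}$. Take the model from the proof of the lower bound in Theorem~\ref{thm:depth}. It has $J=\{2,\dots,q+1\}$ with $q\ge K^{1/3}/2$, and $A^2\ge c\Phi\ge cK^{-3/2}$. Let $\Omega$ be as in Lemma~\ref{lmm:peel}, and define the test function $\chi(\bx)=H_n(x_1)\mathbf 1(\bx\in\Omega)$. Membership in $\Omega$ does not depend on $x_1$, so
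\[
\|\chi\|_\infty\le1,\qquad\langle g^*,\chi\rangle=A|\Omega|/4\ge A/8.
\]

Fix one tree $T$ with data in $\calE$. Let $\Omega_1$ be the set of points of $\Omega$ whose path contains a split along $x_1$. The induction in Lemma~\ref{lmm:peel} continues as long as the nodes are heavy and each candidate set contains a live decoy. While it continues, more than $q/4$ decoys are live. The next candidate set misses all of them with probability at most $(1-m/p)^{q/4}\le e^{-\rho q/4}$. Averaging over the candidate sets,
\[
\E|\Omega_1|\le Ke^{-\rho q/4}+a_N^{-\kappa/4}.
\]

Let $\bar g$ equal $\mu_\bt$ on each terminal node $\bt$, so that $|\bar g|\le1$. Membership in $\Omega_1$ does not depend on $x_1$, and on $\Omega\setminus\Omega_1$ neither does $\bar g$. Hence $|\langle\bar g,\chi\rangle|\le|\Omega_1|$. Also $\|\hat g(T)-\bar g\|^2\le2^K\tau^2\le a_N^{-3\kappa/4}$. Adding the contribution of the complement of $\calE$, we get
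\[
\E|\langle\hat g(T),\chi\rangle|\le Ke^{-\rho K^{1/3}/8}+2a_N^{-\kappa/4}+C_\sigma a_N^{-1/2}\le A/16,
\]
once $K\ge C_\rho$ and $a_N$ is large. The same bound holds for an average of trees. Therefore
\[
\E\|\hat g(\boldsymbol\Theta)-g^*\|\ge\E\langle g^*-\hat g(\boldsymbol\Theta),\chi\rangle\ge A/16,
\]
and Jensen's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Banerjee and McKeague(2007)]{banerjee2007}
M. Banerjee and I. W. McKeague. Confidence sets for split points in decision trees. \emph{Annals of Statistics}, 35:543--574, 2007.

\bibitem[Blanc et~al.(2020)]{blanc2020}
G. Blanc, J. Lange, and L.-Y. Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. In \emph{Innovations in Theoretical Computer Science}, 2020. arXiv:1911.07375.

\bibitem[Breiman(2001)]{breiman2001}
L. Breiman. Random forests. \emph{Machine Learning}, 45:5--32, 2001.

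\bibitem[Breiman et~al.(1984)]{breiman1984}
L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.

\bibitem[B\"uhlmann and Yu(2002)]{buhlmann2002}
P. B\"uhlmann and B. Yu. Analyzing bagging. \emph{Annals of Statistics}, 30:927--961, 2002.

\bibitem[Cattaneo et~al.(2022)]{cattaneo2022}
M. D. Cattaneo, J. M. Klusowski, and P. M. Tian. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805, 2022.

\bibitem[Chi et~al.(2022)]{chi2022}
C.-M. Chi, P. Vossler, Y. Fan, and J. Lv. Asymptotic properties of high-dimensional random forests. \emph{Annals of Statistics}, 50:3415--3438, 2022.

\bibitem[Fryzlewicz(2014)]{fryzlewicz2014}
P. Fryzlewicz. Wild binary segmentation for multiple change-point detection. \emph{Annals of Statistics}, 42:2243--2281, 2014.

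\bibitem[Klusowski(2019)]{klusowski2019}
J. M. Klusowski. Analyzing CART. arXiv:1906.10086, 2019.

\bibitem[Klusowski(2020)]{klusowski2020}
J. M. Klusowski. Sparse learning with CART. In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2006.04266.

\bibitem[Klusowski and Tian(2024)]{klusowski2024}
J. M. Klusowski and P. M. Tian. Large scale prediction with decision trees. \emph{Journal of the American Statistical Association}, 119:525--537, 2024. arXiv:2104.13881.

\bibitem[Lloyd(1982)]{lloyd1982}
S. P. Lloyd. Least squares quantization in PCM. \emph{IEEE Transactions on Information Theory}, 28:129--137, 1982.

\bibitem[Mazumder and Wang(2023)]{mazumder2023}
R. Mazumder and H. Wang. On the convergence of CART under sufficient impurity decrease condition. In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2310.17114.

\bibitem[Scornet et~al.(2015)]{scornet2015}
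E. Scornet, G. Biau, and J.-P. Vert. Consistency of random forests. \emph{Annals of Statistics}, 43:1716--1741, 2015.

\bibitem[Tan et~al.(2022)]{tan2022}
Y. S. Tan, A. Agarwal, and B. Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. In \emph{Artificial Intelligence and Statistics}, 2022. arXiv:2110.09626.

\bibitem[Tan et~al.(2024)]{tan2024}
Y. S. Tan, J. M. Klusowski, and K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394, 2024.

\bibitem[Xu et~al.(2026)]{xu2026stopping}
Z. Xu, Y. Cai, and Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.

\bibitem[Zhang and Luo(2025)]{zhang2025}
Z. Zhang and H. Luo. Stabilizing the splits through minimax decision trees. arXiv:2502.16758, 2025.

\end{thebibliography}

\end{document}
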